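# Quantum Channel Compiling at Constant Accuracy Needs Doubly Exponentially Many Elementary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many elementary channels an ancilla-free compiler needs in order to approximate every channel on a large $d$-dimensional system, when unitary gates are free and sequences may be arbitrarily long. For accuracy $\epsilon$ below a constant, the logarithm of this number is $\Theta\big(d^4\log(1+\frac1{d\epsilon^2})\big)$ in the induced trace norm and $\Theta(d^4\log\frac1\epsilon)$ in the diamond norm. Classical randomness lowers both to $\Theta(d^3\log\frac1\epsilon)$. The number is thus doubly exponential in the number of qubits even at constant accuracy, and up to a constant in the exponent no compiler beats a lookup table. These bounds persist in a workspace of $(2-\delta)d$ levels, whereas one ancillary qubit makes the number quasi-polynomial in $d$. The main tool is a dimension-free indivisibility theorem: in any sequence that approximates a random channel of Kraus rank at most a small multiple of $d^2$, a single factor does essentially all of the work.

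---

A few elementary gates, applied many times, approximate every unitary [1]. The same is true for quantum channels if one may use ancillas, measurement and feedback [2,3], and small ancillas have recently been combined with randomization and postselection [4]. Much less is known when channels can only be composed on the system itself. Wolf and Cirac showed that indivisible channels exist in every dimension and classified them for a qubit [5]. Later work gave continuous generating families for unital and extremal qubit channels [6] and for Markovian dynamics [7], as well as sufficient conditions for divisibility [8]. These results concern exact decompositions or vanishing error in a fixed dimension.

Gong, Jiang and Deng proved that no finite set of channels, supplemented by unitary gates, reaches arbitrary accuracy [9]. They proposed to fix the accuracy $\epsilon$ first and let the elementary set depend on it, and stated that $O(d^2)$ elementary channels then suffice. Their construction, however, uses maps that are not completely positive. For example, the qubit map with distortion matrix $\mathrm{diag}(1,1,1-s)$ and zero shift, in their Eqs. (A4) and (A5), has the Choi eigenvalue $-s/4$. This leaves a basic question about their model: *at a fixed accuracy, how must the elementary set grow with the system?* Counting sequences does not answer it, since their length is unlimited and they contain arbitrary unitaries. Exact indivisibility does not answer it either, since it gives no margin that is uniform in $d$.

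In this paper we answer the question with matching upper and lower bounds, jointly in $d$ and $\epsilon$. In the distance measure of Ref. [9], the size is $\exp\Theta(d^3/\epsilon^2)$ for small fixed $\epsilon$ and large $d$, so the $O(d^2)$ claim cannot be repaired without ancillas. We also settle the diamond-norm and randomized versions, and show that the obstruction disappears when the workspace reaches twice the dimension of the system. To our knowledge, no lower bound growing with $d$ at fixed accuracy was previously known.

*Notations.*—We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. A contraction is a matrix $a$ with $\|a\|\le1$, and $\mathrm{Ad}_a(\rho)=a\rho a^\dagger$. The $p\times p$ matrices form a Hilbert space $M_p$, whose vectors we write as $|X\rangle\rangle$. A completely positive map $\Lambda$ on $M_p$ with Kraus operators $X_i$ has the Choi operator
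$$J(\Lambda)=\frac1p\sum_i|X_i\rangle\rangle\langle\langle X_i| ,$$
and $J$ extends linearly to differences of such maps. We use the induced trace norm $\|\Delta\|_{1\to1}=\max_\rho\|\Delta(\rho)\|_1$, with $\rho$ ranging over states, and the diamond norm. The latter dominates both $\|\Delta\|_{1\to1}$ and $\|J(\Delta)\|_1$.

*The size of an elementary set.*—Let the system $\mathbb C^d$ be a subspace of a workspace $\mathbb C^D$. The ancilla-free case is $D=d$. An elementary set $\mathcal C$ is a finite set of channels on $\mathbb C^D$. A *sequence* over $\mathcal C$ is a channel
$$\mathcal W=\mathrm{Ad}_{U_L}\,\mathcal E_L\,\mathrm{Ad}_{U_{L-1}}\cdots\mathcal E_1\,\mathrm{Ad}_{U_0},\qquad \mathcal E_\ell\in\mathcal C ,$$
with any length $L$ and any unitaries $U_\ell$. It compiles a channel $\Phi$ on $\mathbb C^d$ if its restriction to inputs on $\mathbb C^d$ is within $\epsilon$ of $\Phi$.

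Let $N_{1\to1}$ and $N_\diamond$ be the least sizes of a set that compiles every $\Phi$, in the two norms. Let $R_{1\to1}$ and $R_\diamond$ be the least sizes when convex combinations of sequences are allowed. The set may depend on $d$, $D$ and $\epsilon$.

**Theorem 1.** For every $\delta\in(0,1]$ there are $\epsilon_0>0$ and $d_0$ such that, for all $d\ge d_0$, $d\le D\le(2-\delta)d$ and $0<\epsilon\le\epsilon_0$:

(1) $\log N_{1\to1}=\Theta\big(d^4\log(1+\frac1{d\epsilon^2})\big)$.

(2) $\log N_\diamond=\Theta\big(d^4\log\frac1\epsilon\big)$.

(3) $\log R_{1\to1}$ and $\log R_\diamond$ are both $\Theta\big(d^3\log\frac1\epsilon\big)$.

The implied constants depend only on $\delta$. All upper bounds are attained with $L=1$.

*Proof.* We outline the argument, which is given in full in Section A of the Supplementary Materials. The upper bounds come from nets. For the lower bounds we choose the target at random. By Theorem 2 below, a sequence that compiles it can be replaced by one elementary channel between two contractions. The contractions have only $O(d^2)$ parameters, so each elementary channel serves a very small fraction of the targets. The hard targets have Kraus rank of order $\min(d/\epsilon^2,d^2)$ in part (1) and $d^2$ in part (2). For part (3) we attach a measure-and-prepare channel coherently to a random channel. This forces some sequence in any good mixture to contain $\Omega(d)$ independent combinations of the random Kraus operators. ∎

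For $n$ qubits and a small constant accuracy, the sizes are therefore $2^{\Theta(8^n)}$, $2^{\Theta(16^n)}$ and $2^{\Theta(8^n)}$.

*Robust indivisibility of random channels.*—The next theorem explains why long sequences do not help. Its constant depends neither on the dimension nor on the length.

**Theorem 2.** For every $\gamma\in(0,1]$ there are $\alpha,C>0$ with the following property. Let $\Pi$ project onto a uniformly random subspace of $M_p$ of dimension $1\le r\le\alpha p^2$. With probability tending to one as $p\to\infty$, uniformly in $r$, the following holds for all $D\le(2-\gamma)p$ and $L\ge1$. Consider any map on $M_p$ of the form
$$\Lambda=\mathrm{Ad}_{a_L}\,\mathcal E_L\,\mathrm{Ad}_{a_{L-1}}\cdots\mathcal E_1\,\mathrm{Ad}_{a_0},$$
where the $\mathcal E_\ell$ are channels on $\mathbb C^D$ and the $a_\ell$ are contractions of the appropriate sizes. Then there are an index $\ell$ and contractions $a,b$ such that
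$$\big\|J(\Lambda)-J(\mathrm{Ad}_a\,\mathcal E_\ell\,\mathrm{Ad}_b)\big\|_1\le C\sqrt{\mathrm{Tr}[(1-\Pi)J(\Lambda)]}.\tag{1}$$

The proof, in Section B, starts by cutting the sequence at any point. If $A_1,A_2$ are Kraus operators of the later part and $B_1,B_2$ of the earlier part, then the $2p\times2p$ matrix with blocks $A_jB_k$ has rank at most $D$. A matrix with blocks in a random subspace can be close to such a rank only if its block rows or its block columns are nearly proportional. Hence, at every cut, the environment on one side is nearly pure, and $\mathcal E_\ell$ is the factor at which that side changes.

The rank statement is a quantitative finite-dimensional analogue of the rank theorem for linear pencils in free variables [10]. We also use operator scaling [11] and an inequality of Audenaert [12]. As by-products, these random channels are indivisible in the sense of Ref. [5], and they lie at a constant diamond distance from every time-dependent Markovian evolution.

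*Compiling with one ancillary qubit.*—The rank argument stops at $D=2d$, and so does the phenomenon.

**Theorem 3.** Let $D=2d$ and $0<\epsilon\le\frac12$. There is an elementary set of size $\exp O\big(\frac1\epsilon\log d\,\log\frac d\epsilon\big)$ that compiles every channel on $\mathbb C^d$ within diamond distance $\epsilon$, using sequences of length $O\big(\frac{d^4}\epsilon\log\frac1\epsilon\big)$.

The construction, in Section C, lets the input decay slowly into a second copy of the system. It discretizes the known realization of a channel as the long-time limit of a Lindbladian [13]. Since unitaries are free, only the rounded singular values of each Kraus operator need to be stored in the elementary set. The length has the $\epsilon$-dependence proposed in Ref. [9].

*Discussion and conclusion.*—Letting the elementary set depend on the accuracy does not make ancilla-free channel compiling scalable. At small constant accuracy the set must be doubly exponential in the number $n$ of qubits, even with classical randomness and $1.99\cdot2^n$ levels. With $2\cdot2^n$ levels, $2^{O(n^2)}$ channels suffice. We have not optimized $\epsilon_0$ or $d_0$, and Theorem 1 makes no claim about small systems. The window $D=(2-o(1))d$ and the exact size at $D=2d$ remain open. It would also be useful to find explicit subspaces satisfying Eq. (1).

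---

# Supplementary Materials

Here we prove the three theorems. Logarithms are natural. The positive constants $c,C$ may change from line to line and depend at most on $\delta$ or $\gamma$. A standard Gaussian vector or matrix has independent complex Gaussian entries with $\mathbb E|z|^2=1$. We use the following standard facts [14], in which the constants are absolute.

* **(F1)** A subset of the unit ball of an $m$-dimensional real normed space contains at most $(1+2/s)^m$ points with pairwise distances above $s$. For $s\le1$ it therefore contains an $s$-net of size at most $(3/s)^m$.
* **(F2)** A $\lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\Pr[f\le\mathbb Ef-s]\le e^{-s^2/\lambda^2}$.
* **(F3)** For $k\le m$, all singular values of a standard Gaussian $m\times k$ matrix are within $C\sqrt k+s$ of $\sqrt m$, except with probability $2e^{-s^2}$. This is (F2) combined with the usual bounds on the means of the extreme singular values.
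* **(F4)** A standard Gaussian $z\in\mathbb C^m$ satisfies $\Pr[|z|^2\le s]\le(es/m)^m$.
* **(F5)** For a fixed unit vector $y\in\mathbb C^m$, a uniformly random projector $\Pi$ of rank $r$, and $s\le1$, we have $\big||\Pi y|^2-\frac rm\big|\le s\frac rm$ except with probability $2e^{-crs^2}$.

Throughout, $pG_1,\dots,pG_r$ are independent standard Gaussian $p\times p$ matrices. We define $G:\mathbb C^r\to M_p$ by $G(v)=\sum_jv_jG_j$. Its range is a uniformly random $r$-dimensional subspace, with projector $\Pi_G$. If $r\le\alpha p^2$ with $\alpha$ small, then (F3) gives, with probability tending to one,
$$\tfrac12|v|\le\|G(v)\|_2\le2|v|\qquad\text{for all }v.\tag{S1}$$

## A. Proof of Theorem 1

### I. Upper bounds

Every channel on $\mathbb C^d$ extends to a channel on $\mathbb C^D$, so any $\epsilon$-net of channels gives an elementary set. Hermiticity-preserving maps form a real space of dimension $d^4$. Thus (F1) gives $N_\diamond\le(3/\epsilon)^{d^4}$.

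Every channel is a convex combination of channels of Kraus rank at most $d$ [15]. Their Stinespring isometries are $d^2\times d$ matrices. An $\epsilon/2$-net of these in the operator norm gives
$$R_{1\to1}\le R_\diamond\le(6/\epsilon)^{2d^3}.$$

For $N_{1\to1}$ we combine the sampling of random Kraus operators [16,17] with Fano's inequality. Take a maximal family of channels with pairwise $1\to1$ distances above $\epsilon$. It is an $\epsilon$-net, and we call its size $M$. For a member $\Phi$, put $\Lambda(\rho)=\Phi(\rho)+\mathrm{Tr}(\rho)I/d$. Draw independent centered complex Gaussian matrices $Y_1,\dots,Y_k$ with covariance
$$\mathbb E|Y\rangle\rangle\langle\langle Y|=dJ(\Lambda)=\tfrac1d\big(I+d^2J(\Phi)\big),$$
and set $\hat\Lambda=\frac1k\sum_j\mathrm{Ad}_{Y_j}$.

For a fixed pure state $\psi$, the matrix $\hat\Lambda(\psi)-\Lambda(\psi)$ is distributed as
$$\Lambda(\psi)^{1/2}(ZZ^\dagger/k-I)\Lambda(\psi)^{1/2},$$
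where $Z$ is standard Gaussian of size $d\times k$. Its trace norm is at most $2\|ZZ^\dagger/k-I\|$. Take $k=\lceil Cd/\epsilon^2\rceil$. By (F3), with probability at least $\frac12$ this trace norm is at most $\epsilon/4$ at all of the at most $9^{2d}$ points of a $\frac14$-net of unit vectors. Every pure state is within trace norm $\frac12$ of a net state, so then $\|\hat\Lambda-\Lambda\|_{1\to1}\le\epsilon/2$. In that event the samples identify $\Phi$.

The relative entropy of one sample with respect to the Gaussian of covariance $I/d$ is
$$d^2\,\mathrm{Tr}J(\Phi)-\log\det\big(I+d^2J(\Phi)\big)\le d^2 .$$
Hence the samples have mutual information at most $kd^2$ with a uniformly chosen member. Fano's inequality gives $\frac12\log M-\log2\le kd^2$, so $\log M\le Cd^3/\epsilon^2$. This is the claimed bound when $d\epsilon^2\ge1$.

When $d\epsilon^2<1$, we first use this bound to cover the channels by $e^{Cd^4}$ balls of radius $d^{-1/2}$. Applying (F1) in each ball gives $\log M\le Cd^4+d^4\log\big(1+\frac2{\epsilon\sqrt d}\big)$, as required.

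### II. A counting lemma

Let $r_0\le r\le\alpha p^2$ and $p\le D\le(2-\delta/2)p$. Here $r_0\ge288$ is a large constant and $\alpha\le\frac14$ is small. Put
$$H=\frac pr\sum_jG_j^\dagger G_j,\qquad K_j=\sqrt{\frac pr}\,G_jH^{-1/2}.$$
The $K_j$ are the Kraus operators of a channel $\Phi_G$ on $\mathbb C^p$.

We call $G$ *regular* if (S1) holds, $\frac14\le H\le4$, and $\Pi_G$ has the property in Theorem 2 with $\gamma=\delta/2$. By (F3) and Theorem 2, this has probability tending to one.

Let $P:\mathbb C^D\to\mathbb C^p$ be the coordinate projection. To a sequence $\mathcal W$ we associate the map
$$\Lambda=\mathrm{Ad}_P\,\mathcal W\,\mathrm{Ad}_{P^\dagger H^{1/2}/2}.\tag{A1}$$
It has the form required in Theorem 2, after inserting the identity channel if $L=0$.

*Lemma 1.* There is $\eta_0\in(0,\frac12]$, depending only on $\delta$, with the following property. Let $0<\eta\le\eta_0$ and $k=\lceil r/4\rceil$. Let $\mathcal G$ be a set of regular $G$ of probability at least $\frac12$. Suppose that each $G\in\mathcal G$ has a sequence over $\mathcal C$ and an isometry $V_G:\mathbb C^k\to\mathbb C^r$ such that $J_G=J(\Lambda)$ satisfies
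$$\mathrm{Tr}[(1-\Pi_G)J_G]\le\eta^2\tag{A2}$$
and, for all $G'\in\mathcal G$,
$$\|(1-\Pi_{G'})GV_G\|_2^2\le128\,r\big(\mathrm{Tr}[(1-\Pi_{G'})J_G]+\eta^2\big).\tag{A3}$$
Then $\log|\mathcal C|\ge c\,rp^2\log\frac1\eta$.

*Proof.* By Theorem 2, $J_G$ is within $C\eta$ in trace norm of some $J(\mathrm{Ad}_a\mathcal E\,\mathrm{Ad}_b)$ with $\mathcal E\in\mathcal C\cup\{\mathrm{id}\}$. Moving $a$ and $b$ to fixed $\eta$-nets of contractions costs at most $4\eta$ more. The triples $(\mathcal E,a,b)$ thus partition $\mathcal G$ into at most $(|\mathcal C|+1)(3/\eta)^{8p^2}$ classes, and $\|J_G-J_{G'}\|_1\le C\eta$ within each class.

Fix a class and a member $G'$. By (A2) for $G'$, every $G$ in the class has $\mathrm{Tr}[(1-\Pi_{G'})J_G]\le C\eta$. We insert this in (A3) and move $V_G$ to a fixed $\sqrt\eta$-net of isometries in the operator norm, of size at most $(9/\eta)^{rk}$. By (S1), some $V$ in this net satisfies
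$$\|(1-\Pi_{G'})GV\|_2^2\le C\eta r .$$

For fixed $G'$ and $V$, the random matrix $p(1-\Pi_{G'})GV$ is a standard Gaussian vector of dimension $(p^2-r)k\ge3p^2r/16$. By (F4), the class is contained in an event of probability at most
$$(9/\eta)^{rk}(C\eta)^{(p^2-r)k}\le\eta^{p^2k/4},$$
where we used $r\le p^2/4$ and took $\eta_0$ small. Summing over the classes gives
$$\tfrac12\le(|\mathcal C|+1)\,\eta^{rp^2/16-9p^2}\le(|\mathcal C|+1)\,\eta^{rp^2/32}.\qquad∎$$

### III. Lower bounds in parts (1) and (2)

Take $p=d$, and let $\mathcal W$ compile $\Phi_G$. Put $\Lambda_0=\Phi_G\,\mathrm{Ad}_{H^{1/2}/2}$ and $\Delta=\Lambda-\Lambda_0$. Then $J(\Lambda_0)=GG^\dagger/4r$, and $\Delta$ has norm at most $\epsilon$ in the norm under consideration. Both (A2) and (A3), with any $V_G$, follow once we show
$$\big|\mathrm{Tr}[(1-\Pi_{G'})J(\Delta)]\big|\le\eta^2\qquad\text{for all }G'\in\mathcal G.\tag{A4}$$

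For the diamond norm, (A4) holds with $\eta^2=\epsilon$ and $\mathcal G$ the set of all regular $G$. Taking $r=\lfloor\alpha d^2\rfloor$ in Lemma 1 proves part (2).

For the induced norm we need a test that uses no reference system. Assume $r\ge Cp$. Let $\mathcal G$ consist of the regular $G$ for which all unit vectors $\chi,\psi$ satisfy
$$\Big|\,\|\Pi_G(\chi\psi^\dagger)\|_2^2-\frac r{p^2}\Big|\le C\frac{\sqrt{rp}}{p^2}.\tag{A5}$$
As in Ref. [17], this has probability tending to one. Indeed, apply (F5) with $s=C\sqrt{p/r}$ to the at most $9^{4p}$ pairs from a $\frac14$-net. The expression inside the modulus is a Hermitian form in each of $\chi$ and $\psi$, so passing from the net to all pairs costs a factor of at most $4$.

Fix $G'\in\mathcal G$. Let $\mathcal T$ be the completely positive map whose Kraus operators are an orthonormal basis of the range of $G'$. Writing $\psi$ also for $\psi\psi^\dagger$, we have $\langle\chi|\mathcal T(\psi)|\chi\rangle=\|\Pi_{G'}(\chi\psi^\dagger)\|_2^2$. For uniformly random $\psi$ we have $\mathcal T(I)=p\,\mathbb E\mathcal T(\psi)$. So (A5) shows that the operator
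$$O_\psi=(p+1)\mathcal T(\psi)-\mathcal T(I)$$
satisfies $\|O_\psi\|\le C\sqrt{r/p}$.

Now use the identity
$$\mathbb E|\langle\psi|B|\psi\rangle|^2=\frac{|\mathrm{Tr}B|^2+\|B\|_2^2}{p(p+1)}$$
with $B=Y^\dagger X$, and sum over the Kraus operators $Y$ of $\mathcal T$. This proves
$$\mathrm{Tr}[\Pi_{G'}J(\Delta)]=\mathbb E\,\mathrm{Tr}[O_\psi\Delta(\psi)]$$
for $\Delta=\mathrm{Ad}_X$, and hence for our $\Delta$ by linearity. Also $\mathrm{Tr}J(\Delta)=\mathbb E\,\mathrm{Tr}\Delta(\psi)$. Therefore (A4) holds with $\eta^2=C\epsilon\sqrt{r/d}$.

Choose $r=\lfloor\min(\alpha d^2,\beta d/\epsilon^2)\rfloor$, with the constant $\beta$ so small that $\eta\le\eta_0$. The condition $r\ge Cp$ holds if $\epsilon_0$ is small and $d_0$ is large.

If the minimum is $\beta d/\epsilon^2$, Lemma 1 gives
$$\log|\mathcal C|\ge cd^3/\epsilon^2\ge cd^4\log\Big(1+\frac1{d\epsilon^2}\Big).$$
Otherwise $r=\lfloor\alpha d^2\rfloor$ and $\eta^{-4}\ge\max\big(2,\frac c{d\epsilon^2}\big)$. Then $\log\frac1\eta\ge c\log(1+\frac1{d\epsilon^2})$, and Lemma 1 again gives the last expression as a lower bound. This proves part (1).

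### IV. Lower bound in part (3)

It suffices to bound $R_{1\to1}$. Take $r=\lfloor\beta d\rfloor$ and $p=d-r-1$, with a new constant $\beta$ so small that $D\le(2-\delta/2)p$. Write
$$\mathbb C^d=\mathbb C^p\oplus\mathrm{span}\{|0\rangle,\dots,|r\rangle\},\qquad|\phi_j\rangle=\frac{|0\rangle+|j\rangle}{\sqrt2}.$$
The target channel has Kraus operators $|0\rangle\langle0|$ and $K_j\oplus|\phi_j\rangle\langle j|$ for $j=1,\dots,r$.

*Step 1: testing membership in the range of $G$.* For $\xi\in\{\pm1\}^p$ let $G_\xi$ be the map $v\mapsto G(v)\xi$. Let $\mathcal G$ consist of the regular $G$ with
$$|G_\xi v|\ge\frac{|v|}{20}\ \text{ for all }\xi,v,\qquad\Big\|\sum_jG_jG_j^\dagger\Big\|\le\frac{4r}p .\tag{A6}$$
For small $\beta$ both conditions have probability tending to one, by (F3). For the first, note that $\sqrt p\,G_\xi$ is a standard Gaussian $p\times r$ matrix, take $s=0.9\sqrt p$, and use $2^pe^{-0.81p}\to0$.

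Let $\xi$ be uniform, and let $X$ be orthogonal to the range of $G$. Each $G_j^\dagger X$ is traceless, so $\mathbb E|\xi^TG_j^\dagger X\xi|^2\le2\|G_j^\dagger X\|_2^2$. By (A6), the projection of $X\xi$ onto the range of $G_\xi$ has mean square at most
$$400\,\mathbb E|G_\xi^\dagger X\xi|^2\le3200\,\frac rp\,\|X\|_2^2 .$$
Since $\mathbb E|X\xi|^2=\|X\|_2^2$, for small $\beta$ we obtain
$$\mathbb E\,\mathrm{dist}(X\xi,\mathrm{ran}\,G_\xi)^2\ge\tfrac12\|X\|_2^2.\tag{A7}$$

*Step 2: selecting one sequence.* For an independent uniform $\zeta\in\{\pm1\}^r$, put
$$\psi=\frac{H^{1/2}\xi}{\sqrt p}+\frac1{\sqrt r}\sum_{j=1}^r\zeta_j|j\rangle ,\qquad|\psi|^2\le5 .$$
On this input, the output of the target is supported on
$$S_\psi=\Big\{G_\xi v+\sum_jv_j\zeta_j|\phi_j\rangle:\ v\in\mathbb C^r\Big\}.$$
For a channel $\mathcal W$ with Kraus operators $X_i$, consider the quantity
$$\frac1r\sum_{j=1}^r\Big(1-\sum_i|\langle\phi_j|X_i|j\rangle|^2\Big)+\mathbb E\sum_i\mathrm{dist}(X_i\psi,S_\psi)^2 .\tag{A8}$$
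Both terms are nonnegative, are affine in $\mathcal W$, and vanish for the target. A mixture within $\epsilon$ of the target has value at most $6\epsilon$. Hence so does one of its sequences, and we fix that sequence $\mathcal W$.

*Step 3: the form of its Kraus operators.* For one Kraus operator $X$ of $\mathcal W$, put
$$A=\sqrt{r/p}\;PXP^\dagger H^{1/2},\qquad B=\big(\langle j|X|j'\rangle\big)_{j,j'=1}^r,\qquad\sigma^2=r\,\mathbb E\,\mathrm{dist}(X\psi,S_\psi)^2 .$$
The components of $\sqrt rX\psi$ in $\mathbb C^p$ and in $\mathrm{span}\{|1\rangle,\dots,|r\rangle\}$ are $A\xi+A'\zeta$ and $B'\xi+B\zeta$, for some matrices $A',B'$.

Let $v(\xi,\zeta)$ parametrize the point of $S_\psi$ nearest to $\sqrt rX\psi$, and let $w=\frac12[v(\xi,\zeta)+v(\xi,-\zeta)]$. Keep the part of the first residual that is even in $\zeta$ and the part of the second that is odd in $\zeta$. These are orthogonal projections in $L^2$, so
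$$\mathbb E|A\xi-G_\xi w|^2+\mathbb E\big|B\zeta-\mathrm{diag}(\zeta)w/\sqrt2\big|^2\le\sigma^2.\tag{A9}$$

Write $A=G(u)+A^\perp$, with $A^\perp$ orthogonal to the range of $G$. By (A7) and (A9), $\|A^\perp\|_2^2\le2\sigma^2$. Since
$$G_\xi(w-u)=A^\perp\xi-(A\xi-G_\xi w),$$
Eq. (A6) gives $\mathbb E|w-u|^2\le C\sigma^2$. The second term of (A9) then gives $\|B-\mathrm{diag}(u)/\sqrt2\|_2^2\le C\sigma^2$.

We now sum over the Kraus operators. As $\sum_i\sigma_i^2\le6\epsilon r$,
$$\sum_i\|A_i^\perp\|_2^2\le12\epsilon r,\qquad\sum_{i,j}\big|\sqrt2\langle j|X_i|j\rangle-(u_i)_j\big|^2\le C\epsilon r.\tag{A10}$$
The Choi operator of (A1) is $J_G=\frac1{4r}\sum_i|A_i\rangle\rangle\langle\langle A_i|$. So (A2) holds with $\eta^2=3\epsilon$.

*Step 4: the vectors $u_i$ span many directions.* Let $U$ be the matrix with columns $u_i$, and define $Z_{ji}=\sqrt2\langle0|X_i|j\rangle$. The first term of (A8) gives
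$$\sum_{i,j}\big|\langle0|X_i|j\rangle-\langle j|X_i|j\rangle\big|^2\le12\epsilon r,\qquad\sum_{i,j}|\langle\phi_j|X_i|j\rangle|^2\ge(1-6\epsilon)r .$$
Together with (A10), these imply $\|U-Z\|_2^2\le C\epsilon r$ and, for small $\epsilon_0$, $\|Z\|_2^2\ge3r/4$. Trace preservation gives $\sum_i|\langle0|X_i|z\rangle|^2\le1$ for every unit vector $z$, so $\|Z\|^2\le2$.

Recall that $k-1<r/4$. The squared Hilbert–Schmidt distance from $Z$ to the matrices of rank below $k$ is therefore at least $3r/4-r/2=r/4$. For $U$ it is at least $r/16$, if $\epsilon_0$ is small. Since $U$ has $r$ rows, its $k$-th singular value is at least $\frac14$.

Let the columns of $V_G$ be the top $k$ left singular vectors of $U$. Then $V_GV_G^\dagger\le16\,UU^\dagger$, and
$$\|(1-\Pi_{G'})GV_G\|_2^2\le16\sum_i\|(1-\Pi_{G'})(A_i-A_i^\perp)\|_2^2\le128\,r\big(\mathrm{Tr}[(1-\Pi_{G'})J_G]+\eta^2\big).$$
This is (A3). Lemma 1 now gives $\log R_{1\to1}\ge cd^3\log\frac1\epsilon$, which finishes the proof of Theorem 1. ∎

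## B. Proof of Theorem 2

Let $x$ be a vector in a threefold tensor product, and let $\rho_1,\rho_2,\rho_{12}$ be the marginals of $xx^\dagger$. Let $F_1$ and $F_2$ swap the two copies of the first and second factor, respectively. Define
$$\mathcal I(x)=\langle x^{\otimes2}|(1-F_1)(1-F_2)|x^{\otimes2}\rangle=|x|^4-\mathrm{Tr}\rho_1^2-\mathrm{Tr}\rho_2^2+\mathrm{Tr}\rho_{12}^2 .$$

For $x=(x_{jk})\in\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^r$, let $G[x]$ be the $2p\times2p$ matrix with blocks $G(x_{jk})$. Let $f(x)$ be its Hilbert–Schmidt distance from the matrices of rank at most $(2-\gamma)p$.

*Lemma 2.* There are $\alpha,\kappa>0$, depending only on $\gamma$, such that for $r\le\alpha p^2$, with probability tending to one, (S1) holds and
$$\kappa\,\mathcal I(x)\le|x|^2f(x)^2\qquad\text{for all }x\in\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^r.\tag{B1}$$

*Proof.* On two qubits, $1-F$ is twice the singlet projector. Hence $\mathcal I(x)=4\|Q\|_2^2$, where
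$$Q=\tfrac12\big(x_{11}x_{22}^T+x_{22}x_{11}^T-x_{12}x_{21}^T-x_{21}x_{12}^T\big).$$
Write $x=\sum_iT_i\otimes|i\rangle$ with $2\times2$ matrices $T_i$. Then $G[x]=\sum_iT_i\otimes G_i$ and $z^TQz=\det\sum_iz_iT_i$. In particular, for $2\times2$ matrices $g,h$,
$$\mathcal I\big((g\otimes h\otimes I)x\big)=|\det g\,\det h|^2\,\mathcal I(x).\tag{B2}$$

*Step 1: one nondegenerate vector.* Fix a unit vector $x$ with $\mathcal I(x)\ge\frac18$. The symmetric matrix $Q$ has rank at most four. By the Takagi factorization, some unit $z$ has
$$|z^TQz|=\|Q\|\ge\tfrac14\sqrt{\mathcal I(x)}>\tfrac1{12}.$$
The law of $G$ is invariant under unitaries on $\mathbb C^r$, so we may assume $|\det T_1|\ge\frac1{12}$.

Replace $G_1$ by $\lambda G_1$. Then $\det G[x]$ is a polynomial in $\lambda$ with leading coefficient $(\det T_1)^p(\det G_1)^2$. For $|\lambda|=1$ the law of $G$ is unchanged. Averaging over this circle, Jensen's formula gives
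$$\mathbb E\log|\det G[x]|^2\ge-2p\log12+2\,\mathbb E\log|\det G_1|^2 .$$
The variable $|\det(pG_1)|^2$ is a product of independent Gamma variables with parameters $j=1,\dots,p$. The $j$-th has expected logarithm at least $\log j-1$. Thus $\mathbb E\log|\det G_1|^2\ge-p\log p-2p$.

Let $y_1,\dots,y_{2p}$ be the eigenvalues of $p\,G[x]^\dagger G[x]$. The last two bounds and a direct computation give
$$\mathbb E\sum_j\log y_j\ge-9p,\qquad\mathbb E\sum_jy_j=p .$$
The $m=\lceil\gamma p\rceil$ smallest eigenvalues sum to $pf(x)^2$. Use concavity of the logarithm on these, and $\log y\le y$ on the others. This gives
$$m\,\mathbb E\log\big(pf(x)^2/m\big)\ge-10p .$$
By Jensen's inequality, $\mathbb Ef(x)\ge\sqrt\gamma\,e^{-5/\gamma}=:4\mu$. As a function of the standard Gaussian entries, $f(x)$ is $\frac1p$-Lipschitz. So (F2) gives $\Pr[f(x)<3\mu]\le e^{-\mu^2p^2}$.

*Step 2: all nondegenerate vectors.* The unit vectors with $\mathcal I\ge\frac18$ contain a $\mu$-net of size at most $(3/\mu)^{8r}$. For small $\alpha$, a union bound gives $f\ge3\mu$ on this net with probability tending to one. Under (S1), $f$ is $2$-Lipschitz in $x$. Hence $f\ge\mu$ on all these vectors.

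*Step 3: scaling.* Let $x$ be any vector with $\mathcal I(x)>0$. Its marginals $\rho_1,\rho_2$ are invertible, since otherwise $Q=0$. Define
$$g=\rho_1(x)^{1/2},\qquad x'=(g^{-1}\otimes I\otimes I)x,$$
$$h=\rho_2(x')^{1/2},\qquad y=\tfrac1{\sqrt2}(I\otimes h^{-1}\otimes I)x' .$$
We have $\rho_1(x')=I$, so $h^2\le2I$. It follows that $y$ is a unit vector with $\rho_2(y)=I/2$ and $\rho_1(y)\ge I/4$. Since $\mathrm{Tr}\rho_{12}(y)^2\in[\frac14,1]$,
$$\tfrac18=1-\tfrac58-\tfrac12+\tfrac14\le\mathcal I(y)\le1 .$$

Now $G[x]=\sqrt2\,(g\otimes I)G[y](h^T\otimes I)$, with $\|g\|\le|x|$ and $\|h\|\le\sqrt2$. The least singular value of $g$ is $|\det g|/\|g\|$, and likewise for $h$. Step 2 therefore gives
$$f(x)\ge\mu\,|\det g\,\det h|/|x| .$$
By (B2), $\mathcal I(x)\le4|\det g\,\det h|^2$. So (B1) holds with $\kappa=\mu^2/4$. ∎

From now on we fix $G$ satisfying (S1) and (B1).

*Lemma 3.* Let $D\le(2-\gamma)p$. Let $(A_j)$ and $(B_k)$ be finite families of $p\times D$ and $D\times p$ matrices. Suppose that $A_jB_k=G(t_{jk})+e_{jk}$, and regard $t=(t_{jk})$ and $e=(e_{jk})$ as tripartite vectors. Then
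$$\max\big(\|\rho_1(t)\|,\|\rho_2(t)\|\big)\ge|t|^2-6\kappa^{-1/2}|t||e| .$$

*Proof.* By homogeneity we may assume $|t|=1$. Let $g,h$ be independent standard Gaussian matrices with two rows. Put $x=(g\otimes h\otimes I)t$ and $e'=(g\otimes h\otimes I)e$. The matrix with blocks $G(x_{jk})+e'_{jk}$ is the product of a $2p\times D$ and a $D\times2p$ matrix. Thus $f(x)\le|e'|$, and (B1) gives
$$\kappa\,\mathcal I(x)\le|x|^2|e'|^2 .$$

We take expectations, using $\mathbb E(g^\dagger g)^{\otimes2}=4+2F$ and $(1-F)(4+2F)=2(1-F)$. These give $\mathbb E\,\mathcal I(x)=4\mathcal I(t)$ and $\mathbb E|x|^2|e'|^2\le36|e|^2$. Hence $\mathcal I(t)\le9|e|^2/\kappa$.

Let $s\ge s'$ be the two numbers $\|\rho_1(t)\|_2$ and $\|\rho_2(t)\|_2$. Audenaert's inequality [12, Theorem 1] states that $1+\|\rho_{12}\|_2\ge\|\rho_1\|_2+\|\rho_2\|_2$ for every bipartite state. If $s+s'\ge1$, it gives
$$\mathcal I(t)\ge1-s^2-s'^2+(s+s'-1)^2=2(1-s)(1-s').$$
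If $s+s'<1$, then $\mathcal I(t)\ge1-s(s+s')\ge1-s$.

In both cases $(1-s)^2\le\mathcal I(t)\le9|e|^2/\kappa$. The marginal with Hilbert–Schmidt norm $s$ has operator norm at least $s^2\ge1-6\kappa^{-1/2}|e|$. ∎

We now prove Theorem 2. Choose Kraus operators for each $\mathcal E_\ell$. The resulting Kraus operators $X_{i_1\dots i_L}$ of $\Lambda$ define a purification of $J(\Lambda)$,
$$\Psi=p^{-1/2}\sum|X_{i_1\dots i_L}\rangle\rangle\otimes|i_1\rangle\cdots|i_L\rangle,\qquad|\Psi|\le1,$$
with one environment register for each channel. Write $\Psi=(G\otimes I)t+e$, where $e=((1-\Pi_G)\otimes I)\Psi$. Then $|t|\le2$, and $\eta=|e|\le1$ is the square root in Eq. (1).

Call a set of environment registers *nearly pure* if some unit vector $u$ on those registers satisfies
$$|(1-uu^\dagger)\Psi|^2\le C_1\eta,\qquad C_1=48\kappa^{-1/2}+1 .$$
The empty set is nearly pure. For $1\le\ell<L$, each $X_{i_1\dots i_L}$ factors through $\mathbb C^D$ after the $\ell$-th channel. Lemma 3 then gives a unit vector $u$ on one side of this cut with $|(1-uu^\dagger)t|^2\le12\kappa^{-1/2}\eta$. By (S1), at least one of $\{1,\dots,\ell\}$ and $\{\ell+1,\dots,L\}$ is nearly pure.

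Take the least $\ell\ge1$ for which $\{\ell+1,\dots,L\}$ is nearly pure, with vector $w$. By minimality, $\{1,\dots,\ell-1\}$ is also nearly pure, with vector $u$. The projector $\Gamma=uu^\dagger\otimes I\otimes ww^\dagger$ on the environment satisfies $|(1-\Gamma)\Psi|^2\le2C_1\eta$. Tracing out the environment removes the cross terms, so
$$\big\|J(\Lambda)-\mathrm{Tr}_{\rm env}(\Gamma\Psi\Psi^\dagger\Gamma)\big\|_1\le2C_1\eta .$$

Let $A_j$ and $B_k$ be the Kraus operators of the parts of $\Lambda$ after and before $\mathcal E_\ell$. The partial trace above equals $J(\mathrm{Ad}_a\mathcal E_\ell\mathrm{Ad}_b)$ with
$$a=\sum_j\bar w_jA_j,\qquad b=\sum_k\bar u_kB_k .$$
Both are contractions by the Cauchy–Schwarz inequality, because $\sum_jA_j^\dagger A_j\le I$ and $\sum_kB_k^\dagger B_k\le I$. This proves Eq. (1). ∎

We record the two consequences mentioned in the main text. Let $G$ be regular and satisfy (B1), with $r\ge r_0$.

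*Exact indivisibility.* Suppose that $\Phi_G=\mathcal E_2\mathcal E_1$ on $\mathbb C^p$, with Kraus operators $A_j$ for $\mathcal E_2$ and $B_k$ for $\mathcal E_1$. Apply Lemma 3 with $e=0$ to the products $A_jB_kH^{1/2}$. In the notation above, either $A_jB_k=u_kA_jb$ for all $j,k$, or $A_jB_k=w_jaB_k$ for all $j,k$.

In the first case $B_k=u_kb$, since $\sum_jA_j^\dagger A_j=I$. In the second, $\Phi_G(I)=a\,\mathcal E_1(I)a^\dagger$. This matrix is almost surely invertible, so $\mathcal E_1(I)$ is invertible and $A_j=w_ja$. Either way, one factor is unitary.

*Distance from Markovian evolutions.* A time-dependent Markovian evolution on $D\le(2-\gamma)p$ levels is a product of channels arbitrarily close to the identity. Suppose that it is within diamond distance $\epsilon$ of $\Phi_G$. Theorem 2, applied to (A1), then puts $GG^\dagger/4r$ within $\epsilon+C\sqrt\epsilon$ in trace norm of an operator of rank at most one. By (S1) that distance is at least $\frac1{16}-\frac1r$. Hence $\epsilon\ge c$.

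## C. Proof of Theorem 3

Put $\theta=c\epsilon$ for a small absolute constant $c$, and $\tau=\theta/d^2$. Let $\Sigma$ range over the diagonal $d\times d$ matrices whose entries are nonincreasing and belong to
$$\{0\}\cup\{(1-\theta)^j:\ j=0,1,\dots,\ (1-\theta)^j\ge\theta/d\}.$$
Such a matrix is determined by the multiplicities of its nonzero values. So there are at most $(d+1)^{1+\theta^{-1}\log(d/\theta)}$ of them. For each $\Sigma$, the elementary set contains the channel on $\mathbb C^2\otimes\mathbb C^d$ with Kraus operators
$$\sqrt\tau\,|1\rangle\langle0|\otimes\Sigma,\qquad|0\rangle\langle0|\otimes\sqrt{I-\tau\Sigma^2}+|1\rangle\langle1|\otimes I.\tag{C1}$$
The system is the subspace $|0\rangle\otimes\mathbb C^d$.

*Step 1: rounding.* Let the target $\Phi$ have Kraus operators $K_1,\dots,K_m$, with $m\le d^2$. Round their singular values down to the allowed values, which gives $K_i'=U_i\Sigma_iV_i^\dagger$. A singular value $s$ changes by at most $\max(\theta s,2\theta/d)$. Therefore
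$$\sum_i(K_i-K_i')^\dagger(K_i-K_i')\le5\theta^2I,\qquad\sum_i\|K_i'\|^2\le d.\tag{C2}$$
Conjugating (C1) by the unitary $|0\rangle\langle0|\otimes V_i+|1\rangle\langle1|\otimes U_i$ replaces $\Sigma_i$ by $K_i'$ in the first Kraus operator. In the second, it replaces the square root by $Q_i=\sqrt{I-\tau K_i'^\dagger K_i'}$.

*Step 2: one round.* Apply these $m$ channels in order. The round fixes every state $|1\rangle\langle1|\otimes\rho$, and it maps
$$|0\rangle\langle0|\otimes\rho\ \mapsto\ |0\rangle\langle0|\otimes Q\rho Q^\dagger+\tau\,|1\rangle\langle1|\otimes\Phi'(\rho).$$
Here $Q=Q_m\cdots Q_1$, and $\Phi'$ has Kraus operators $K_i'Q_{i-1}\cdots Q_1$.

By (C2), $\|Q_{i-1}\cdots Q_1-I\|\le\tau d$. The Stinespring operators of $\Phi'$ and $\Phi$ therefore differ by at most $\sqrt5\,\theta+\tau d^{3/2}$, which gives $\|\Phi'-\Phi\|_\diamond\le C\theta$. Expanding the product, we also have, in operator norm,
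$$Q=I-\frac\tau2\sum_iK_i'^\dagger K_i'+O(\tau^2d^2)=\Big(1-\frac\tau2\Big)I+O(\tau\theta).$$
Hence $\|Q\|\le1-\tau/4$ and
$$\big\|Q^j-(1-\tau/2)^jI\big\|\le Cj\tau\theta\,(1-\tau/4)^{j-1}.\tag{C3}$$

*Step 3: repetition.* Perform $q=\lceil\frac2\tau\log\frac1\theta\rceil$ rounds. The branch with the ancilla in $|0\rangle$ has diamond norm $\|Q^q\|^2\le\theta$. The branch with the ancilla in $|1\rangle$ is $\tau\sum_{j<q}\Phi'\,\mathrm{Ad}_{Q^j}$. By (C3) and $\tau^2\sum_jj(1-\tau/4)^{j-1}=16$, it is within $C\theta$ of
$$\tau\sum_{j<q}(1-\tau/2)^{2j}\,\Phi=\frac{1-(1-\tau/2)^{2q}}{1-\tau/4}\,\Phi=\big(1+O(\theta)\big)\Phi .$$
A final flip of the ancilla returns the output to the system. The total error is at most $C\theta\le\epsilon$, and the length is $mq=O\big(\frac{d^4}\epsilon\log\frac1\epsilon\big)$. ∎
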